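# On asymptotically optimal parameter sequences for the Euler preconditioned SHSS method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler preconditioned single-step HSS (EP-SHSS) method of Li and Ma for $(W+\mathrm iT)x=b$, where $W,T$ are real symmetric positive semi-definite and $W+T$ has condition number at most $\kappa$. With fixed parameters, reducing the error by a factor $\varepsilon$ takes at least $\sqrt\kappa\,\ln(1/\varepsilon)$ steps in the worst case. We prove that a fixed angle and an explicit geometric cycle of shifts achieve this reduction, in the energy norm, in
$$\Big(\frac{8}{\pi^2}+o(1)\Big)\ln\kappa\,\ln\frac1\varepsilon\qquad(\kappa\to\infty,\ \varepsilon\to0)$$
steps. The matrices $W$ and $T$ need not commute. No sequence of shifts and angles improves the constant $8/\pi^2$ in the worst case. The results extend to consistent singular systems, with $\kappa$ defined by the non-zero eigenvalues.

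**Mathematics Subject Classification.** 65F10, 65F08, 30C80.

**Keywords and phrases.** Complex symmetric linear systems, EP-SHSS method, parameter cycles, convergence, semi-convergence.

## 1. Introduction

Consider the linear system
$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$
in which $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and $x,b\in\mathbb C^n$. Frequency-domain structural dynamics and damped wave problems are typical sources of such systems; see [3, 13].

For non-singular $A$, many iterations reduce (1.1) to real symmetric positive definite subsystems. The modified HSS (MHSS) method of Bai, Benzi and Chen [3] alternates between the matrices $\alpha I+W$ and $\alpha I+T$. The single-step HSS (SHSS) method of Li and Wu [15] uses only the first of them. Scaling (1.1) by a complex number before splitting leads to the methods of [11, 12, 18, 21]. In this line, Li and Ma [13] introduced the EP-SHSS method
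$$(\alpha I+H_\theta)x^{(k+1)}=(\alpha I-\mathrm iS_\theta)x^{(k)}+e^{-\mathrm i\theta}b,\tag{1.2}$$
where $\alpha>0$, $\theta\in[0,\frac\pi2]$ and
$$H_\theta=\cos(\theta)W+\sin(\theta)T,\qquad S_\theta=\cos(\theta)T-\sin(\theta)W.$$
Their main results [13, Theorems 3.1 and 3.2] give a convergence criterion and a choice of fixed parameters, in terms of Rayleigh quotients at the eigenvectors of the iteration matrix.

For singular $A$, the shift $\alpha I$ keeps the subsystems definite. Semi-convergence is known for MHSS [9], its two-parameter version [8], the parameterized SHSS method [14] and EP-SHSS [13]. These analyses also use fixed parameters.

Fixed parameters limit the speed of (1.2). If $W+T$ has condition number at most $\kappa$, the best worst-case convergence factor is $\sqrt{\kappa+1}/(\sqrt\kappa+1)$ (Lemma 3.7), so at least $\sqrt\kappa\ln(1/\varepsilon)$ steps are needed. For alternating direction methods, the classical remedy is a cycle of shifts, which replaces $\sqrt\kappa$ by $\ln\kappa$ [17, 19]. That theory requires commuting matrices [6], although Widlund [20] treated certain non-commuting elliptic problems. Commutativity matters for (1.2) too: without it, a cycle of individually convergent steps can diverge (Example 5.1).

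In this paper we prove a logarithmic bound for (1.2) without commutativity, and we find its sharp leading constant. Let $N(\kappa,\varepsilon)$ be the least number of steps, with freely chosen parameters $(\alpha_k,\theta_k)$, that reduces the error in the $(W+T)$-norm by the factor $\varepsilon$ whenever $I\preceq W+T\preceq\kappa I$. Theorem 3.2 gives explicit bounds which imply
$$N(\kappa,\varepsilon)=\Big(\frac8{\pi^2}+o(1)\Big)\ln\kappa\,\ln\frac1\varepsilon\qquad(\kappa\to\infty,\ \varepsilon\to0).\tag{1.3}$$
We know of no earlier bound of logarithmic order for (1.2) on this class.

The optimality in (1.3) is among parameter choices for the iteration (1.2). Some methods with a different splitting have convergence factors independent of $\kappa$, for example PMHSS with a suitable preconditioning matrix [4] and preconditioned GSOR [10]. We do not claim to improve on those factors.

Section 2 describes the cycle. Sections 3 and 4 treat non-singular and singular systems. Section 5 contains examples, and Section 6 concludes.

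## 2. The cyclic EP-SHSS method and its implementation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_X=(x^*Xx)^{1/2}$ for $X\succeq0$. The same symbols denote the induced matrix norms. The superscript $\top$ is the transpose without conjugation. The iteration matrix of (1.2) is
$$\mathcal T_{\alpha,\theta}=(\alpha I+H_\theta)^{-1}(\alpha I-\mathrm iS_\theta).$$

Call $\theta\in[0,\frac\pi2]$ *admissible* if $-H_\theta\preceq S_\theta\preceq H_\theta$. The angle $\frac\pi4$ is always admissible, because
$$H_{\pi/4}=\frac{W+T}{\sqrt2},\qquad S_{\pi/4}=\frac{T-W}{\sqrt2}.$$
The angle $\theta^*$ of [13] is admissible as well, since it bisects a sector of opening at most $\frac\pi2$ that contains the numerical range of $A$.

For a fixed admissible angle we put
$$H=H_\theta,\qquad S=S_\theta,\qquad B=H+\mathrm iS=e^{-\mathrm i\theta}A,\qquad \mathcal T_\alpha=I-(\alpha I+H)^{-1}B.$$
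Let the non-zero eigenvalues of $H$ lie in $[\eta_1,\eta_2]$ with $\eta_1>0$, and set $\kappa=\eta_2/\eta_1$.

**Algorithm 2.1** (The cyclic EP-SHSS method). Choose an admissible $\theta$ and numbers $0<\delta\le\frac12$, $0<\nu\le\frac1{50}$. Set
$$\alpha_k=\nu^2\eta_1e^{k\delta},\qquad m=\Big\lceil\frac1\delta\ln\frac{\kappa}{\nu^3}\Big\rceil.\tag{2.1}$$
One cycle consists of $2m$ steps (1.2), with the shifts taken in the order
$$\alpha_0,\alpha_1,\dots,\alpha_{m-1},\ \alpha_{m-1},\dots,\alpha_1,\alpha_0.$$
Starting from any $x^{(0)}\in\mathbb C^n$, repeat the cycle until the required accuracy is reached.

One cycle multiplies the error by
$$\mathcal C=\mathcal T_{\alpha_0}\cdots\mathcal T_{\alpha_{m-1}}G_m,\qquad\text{where}\quad G_m=\mathcal T_{\alpha_{m-1}}\cdots\mathcal T_{\alpha_0}.\tag{2.2}$$

**Remark 2.1.** Every step solves one system with a real symmetric positive definite matrix $\alpha_kI+H$. A direct implementation needs $m$ Cholesky factorizations with a common sparsity pattern, whereas the stationary method needs one. For $\theta=\frac\pi4$, the only spectral information required is a pair of bounds for $W+T$. Our results count steps and assume exact solves.

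## 3. Convergence and preconditioning properties for the non-singular case

In this section $A$ is non-singular. Up to and including Theorem 3.1, we fix $\theta,\delta,\nu$ as in Algorithm 2.1 and write
$$U=\tfrac12(H-S)\succeq0,\qquad V=\tfrac12(H+S)\succeq0,\qquad Q=e^\delta,\qquad q=e^{-\delta}.$$
The matrix $H=U+V$ is positive definite, since $Hv=0$ implies $Uv=Vv=0$ and hence $Bv=0$. From $\delta\le\frac12$ we have
$$Q<1.65,\qquad 1-q\ge0.78\,\delta,\qquad 1-\sqrt q\ge0.44\,\delta.\tag{3.1}$$

The idea of the proof is to regard a geometric sweep as a holomorphic function of its first shift $z$. An energy identity bounds this function on the rays $\arg z=\pm\frac\pi4$. For small positive $z$, the function turns through nearly a right angle when $\ln z$ increases by $\delta$. These two facts force it to be roughly as small as $\exp(-\frac\pi4\cdot\frac{\pi}{2\delta})$. Complex shifts occur only in the proof.

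**Lemma 3.1.** *For $\operatorname{Re}z>0$, the limit*
$$G(z)=\lim_{k\to\infty}\mathcal T_{Q^kz}\cdots\mathcal T_{Qz}\mathcal T_z$$
*exists. The function $G$ is holomorphic and bounded on this half-plane, and $G(z)=G(Qz)\mathcal T_z$.*

*Proof.* The matrix $K=H^{-1/2}SH^{-1/2}$ is real symmetric with $\|K\|\le1$, and $B=H^{1/2}(I+\mathrm iK)H^{1/2}$. Hence
$$|y^*Bx|\le\sqrt2\,\|x\|_H\|y\|_H,\qquad\|B\|\le\sqrt2\,\eta_2.\tag{3.2}$$
With $P_z=H(zI+H)^{-1}$ we have
$$H^{1/2}\mathcal T_zH^{-1/2}=I-P_z(I+\mathrm iK)=-\mathrm iK+(I-P_z)(I+\mathrm iK).\tag{3.3}$$
Here $\|P_z\|\le\eta_2/|z|$ and $\|I-P_z\|\le|z|/\eta_1$. The first bound shows that the product converges locally uniformly. The two bounds together give
$$\|G(z)\|_H\le\exp\Big(\sqrt2\sum_{k\ge0}\min\Big\{\frac{Q^k|z|}{\eta_1},\frac{\eta_2}{Q^k|z|}\Big\}\Big)\le\exp\frac{2\sqrt{2\kappa}}{1-q}.$$
The functional equation follows from the definition. ∎

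We measure the result of a sweep in a quadratic norm of the kind used for sectorial operators by McIntosh [16]. Put $R(s)=(sI+B)^{-1}$ and
$$\|x\|_\star^2=\int_0^\infty\|R(s)Bx\|^2\,ds.$$

**Lemma 3.2.** *For $s>0$ and $x\in\mathbb C^n$,*
$$\|R(s)\|\le\frac1s,\qquad\|R(s)B\|\le1,\qquad\|R(s)Hx\|\le\frac{\|x\|_H}{2\sqrt s}.\tag{3.4}$$
*Moreover, $\|\cdot\|_\star$ is an inner product norm, and for $y\in\mathbb C^n$ and $\alpha>0$,*
$$|y^\top Bx|\le\|x\|_\star\|y\|_\star,\qquad\|(I-\mathcal T_\alpha)x\|_\star\le\frac{2\eta_2}{\alpha}\|x\|_\star.\tag{3.5}$$

*Proof.* The first two bounds in (3.4) follow from
$$\|(sI+B)v\|^2=s^2\|v\|^2+2s\|v\|_H^2+\|Bv\|^2.$$
For $v=R(s)Hx$ we have $s\|v\|^2+\|v\|_H^2=\operatorname{Re}v^*Hx\le\|v\|_H^2+\frac14\|x\|_H^2$, which is the third bound.

Next,
$$\frac{\|Bx\|}{s+\|B\|}\le\|R(s)Bx\|\le\min\Big\{1,\frac{\|B\|}s\Big\}\|x\|.$$
Squaring and integrating gives $\|Bx\|^2/\|B\|\le\|x\|_\star^2\le2\|B\|\,\|x\|^2$. Thus $\|\cdot\|_\star$ is an inner product norm, and by (3.2),
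$$\|(\alpha I+H)^{-1}Bx\|_\star\le\frac{\sqrt{2\|B\|}}\alpha\|Bx\|\le\frac{\sqrt2\,\|B\|}{\alpha}\|x\|_\star\le\frac{2\eta_2}\alpha\|x\|_\star.$$

Finally, $B^\top=B$ and $\int_0^\infty R(s)^2ds=B^{-1}$, so
$$y^\top Bx=\int_0^\infty(R(s)By)^\top(R(s)Bx)\,ds.$$
The Cauchy–Schwarz inequality completes the proof. ∎

The scheme (1.2) is an implicit–explicit Euler step of length $1/\alpha$, and energy estimates are a standard tool for such schemes [1]. The next identity is adapted to complex geometric step lengths.

**Lemma 3.3.** *Let $a_0>0$, $a_k=a_0Q^k$ and $z_k=(1+\mathrm i)a_k$. Given $e_0\in\mathbb C^n$, let $e_{k+1}=\mathcal T_{z_k}e_k$ and $d_k=e_{k+1}-e_k$. Put $p_\pm=\frac12(1\pm q)$ and*
$$E_k=a_k\|d_k\|^2+p_+\|d_k\|_U^2+p_-\|d_k\|_V^2.$$
*Then $E_0\le2\|e_0\|_H^2$, and*
$$E_k-E_{k+1}=2p_-a_k\|d_k\|^2+p_-\|d_{k+1}-\mathrm id_k\|_U^2+p_+\|d_{k+1}+\mathrm id_k\|_V^2.\tag{3.6}$$

*Proof.* By definition,
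$$(z_kI+H)d_k=-Be_k.\tag{3.7}$$
Take $k=0$, multiply by $d_0^*$ and take real parts. By (3.2),
$$a_0\|d_0\|^2+\|d_0\|_H^2\le\sqrt2\,\|d_0\|_H\|e_0\|_H.$$
Hence $E_0\le a_0\|d_0\|^2+\|d_0\|_H^2\le2\|e_0\|_H^2$.

Write $d=d_k$ and $d'=d_{k+1}$. Subtracting two consecutive equations (3.7) and using $H=U+V$, $S=V-U$, we get
$$(1+\mathrm i)a_{k+1}(d'-qd)+U(d'-\mathrm id)+V(d'+\mathrm id)=0.\tag{3.8}$$
Multiply (3.8) by $v^*$, where
$$v=d'+\mathrm iqd=p_+(d'+\mathrm id)+p_-(d'-\mathrm id),$$
and take real parts.

With $c=d'^*d$ we have $v^*(d'-qd)=\|d'\|^2+\mathrm iq^2\|d\|^2-q(c+\mathrm i\bar c)$. The number $(1+\mathrm i)(c+\mathrm i\bar c)$ is purely imaginary. So the first term of (3.8) contributes
$$a_{k+1}\|d'\|^2-qa_k\|d\|^2.$$
For every $X\succeq0$ we have $\operatorname{Re}\,(d'\pm\mathrm id)^*X(d'\mp\mathrm id)=\|d'\|_X^2-\|d\|_X^2$. So the other two terms contribute
$$p_+\big(\|d'\|_U^2-\|d\|_U^2\big)+p_-\|d'-\mathrm id\|_U^2+p_+\|d'+\mathrm id\|_V^2+p_-\big(\|d'\|_V^2-\|d\|_V^2\big).$$
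The contributions sum to zero. Since $1-q=2p_-$, this is (3.6). ∎

**Lemma 3.4.** *For $z\ne0$ with $|\arg z|\le\frac\pi4$ and all $x\in\mathbb C^n$,*
$$\|G(z)x\|_\star\le\frac8\delta\,\Big|1+\frac z{\eta_1}\Big|\,\|x\|_H.\tag{3.9}$$

*Proof.* First let $z=(1+\mathrm i)a_0$. Apply Lemma 3.3 with $e_0=x$ and $\|x\|_H=1$, so that $e_k\to e_\infty=G(z)x$. Put $X_k=\sqrt{a_k}\|d_k\|$ and $\Lambda=4/(1-q)$. Summing (3.6) and using $p_+\ge p_-$ gives
$$2\sum_kX_k^2+\sum_k\big(\|d_{k+1}-\mathrm id_k\|_U^2+\|d_{k+1}+\mathrm id_k\|_V^2\big)\le\Lambda.\tag{3.10}$$

Define
$$f_k=\tfrac12(e_k+e_{k+2}),\qquad h_k=f_{k+1}-f_k=\tfrac12(d_k+d_{k+2}),\qquad Z_k=\sqrt{a_k}\|h_k\|.$$
For either choice of signs, $2h_k=(d_{k+2}\mp\mathrm id_{k+1})\pm\mathrm i(d_{k+1}\mp\mathrm id_k)$. We use the upper signs to estimate $\|h_k\|_U$ and the lower signs to estimate $\|h_k\|_V$. Also $Z_k\le\frac12(X_k+X_{k+2})$. Therefore (3.10) yields
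$$\sum_kX_k^2\le\frac\Lambda2,\qquad\sum_kZ_k^2\le\frac\Lambda2,\qquad\sum_k\|h_k\|_H^2\le\Lambda.\tag{3.11}$$

Since $e_\infty=f_k+\sum_{j\ge k}h_j$, equation (3.7) gives
$$Be_\infty=-\tfrac12(z_kd_k+z_{k+2}d_{k+2})-Hh_k+B\sum_{j\ge k}h_j.$$
For $s\in[a_k,a_{k+1}]$ it follows from (3.4) that
$$\sqrt{a_k}\,\|R(s)Be_\infty\|\le\xi_k:=\frac{X_k+QX_{k+2}}{\sqrt2}+\frac{\|h_k\|_H}2+\sum_{j\ge0}q^{j/2}Z_{k+j}.$$
By (3.11), (3.1) and the triangle inequality in $\ell^2$,
$$\Big(\sum_k\xi_k^2\Big)^{1/2}\le\sqrt\Lambda\Big(\frac{1+Q}2+\frac12+\frac1{\sqrt2(1-\sqrt q)}\Big)\le\frac{2.6\sqrt\Lambda}\delta.$$
As $(Q-1)\Lambda=4Q$, we obtain
$$\int_{a_0}^\infty\|R(s)Be_\infty\|^2ds\le(Q-1)\sum_k\xi_k^2\le\frac{45}{\delta^2}.$$

For the remaining interval, note that
$$\sqrt{a_0}\sum_k\|d_k\|=\sum_kq^{k/2}X_k\le\frac{\sqrt2}{1-q}\le\frac2\delta.$$
Since $\|e_0\|^2\le1/\eta_1$, this gives
$$\int_0^{a_0}\|R(s)Be_\infty\|^2ds\le a_0\|e_\infty\|^2\le\frac{2a_0}{\eta_1}+\frac8{\delta^2}.$$
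Adding the two integrals proves (3.9) for $\arg z=\frac\pi4$.

Complex conjugation replaces $(z,S,x)$ by $(\bar z,-S,\bar x)$. The argument above used only $-H\preceq S\preceq H$, so (3.9) also holds for $\arg z=-\frac\pi4$. By Lemma 3.1, $G(z)x/(1+z/\eta_1)$ is bounded and holomorphic. The Phragmén–Lindelöf principle therefore extends (3.9) to the sector between the two rays. ∎

The next lemma limits how fast a bounded holomorphic function can fall from its maximum on the real axis. Its proof adapts to a strip the interpolation formulas behind Bernstein-type inequalities; compare [7, Chapter 11].

**Lemma 3.5.** *Let $\varphi$ be holomorphic in a neighbourhood of the strip $|\operatorname{Im}t|\le\frac\pi4$. Suppose that $|\varphi|\le M$ in the strip and $|\varphi|\le M_0$ on $\mathbb R$. Then for $0<\omega<\pi$,*
$$\operatorname{Re}\frac{\varphi(\delta)+\varphi(-\delta)}2\ge M_0\cos\omega-\big(M_0-\operatorname{Re}\varphi(0)\big)-\frac{4\delta M}{\pi\sinh\frac{\pi\omega}{4\delta}}.$$

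*Proof.* Put $\sigma=\omega/\delta$ and integrate
$$\frac{\delta\sin(\omega)\,\varphi(t)}{(t^2-\delta^2)\sin(\sigma t)}$$
around the rectangle bounded by $\operatorname{Im}t=\pm\frac\pi4$ and $\operatorname{Re}t=\pm(J+\frac12)\pi/\sigma$, where $J\in\mathbb N$. On the vertical sides $|\sin\sigma t|\ge1$, so their contribution vanishes as $J\to\infty$. The residue theorem gives
$$\frac{\varphi(\delta)+\varphi(-\delta)}2-\frac{\sin\omega}\omega\varphi(0)+\sum_{j\ne0}(-1)^jc_j\,\varphi\Big(\frac{j\pi}\sigma\Big)=\mathcal I,\qquad c_j=\frac{\omega\sin\omega}{j^2\pi^2-\omega^2}>0,$$
where $2\pi\mathrm i\,\mathcal I$ is the integral over the two horizontal lines.

On each of these lines $|\sin\sigma t|\ge\sinh(\pi\sigma/4)$, and the Cauchy–Schwarz inequality gives $\int|t^2-\delta^2|^{-1}|dt|\le4$. Thus
$$|\mathcal I|\le\frac{4\delta M}{\pi\sinh(\pi\sigma/4)}.$$
The partial fraction expansion of the cotangent gives $\sum_{j\ne0}c_j=\frac{\sin\omega}\omega-\cos\omega$. Now take real parts, and use $|\varphi(j\pi/\sigma)|\le M_0$ and $0<\frac{\sin\omega}\omega\le1$. ∎

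**Lemma 3.6.** *For $\alpha_0=\nu^2\eta_1$ and all $x\in\mathbb C^n$,*
$$\|G(\alpha_0)x\|_\star\le\frac{100}\delta\exp\Big(-\frac{\pi^2(1-21\nu)}{8\delta}\Big)\|x\|_H.$$

*Proof.* Choose a matrix $\Gamma$ with $\|v\|_\star=\|\Gamma v\|$ for all $v$, and fix $y$ with $\|y\|=1$. Define
$$u(z)=\big(\Gamma G(z)H^{-1/2}\big)^\top y,\qquad\chi(z)=\Big(1+\frac z{\eta_1}\Big)^{-1}\Big(1+\frac z{\nu\eta_1}\Big)^{-1/\delta},\qquad w=\chi u.$$
Transposition preserves the Euclidean matrix norm, so it suffices to bound $\|u(\alpha_0)\|$. With $M=8/\delta$, Lemma 3.4 gives
$$\|w(z)\|\le M\Big|1+\frac z{\nu\eta_1}\Big|^{-1/\delta}\le M\qquad\big(|\arg z|\le\tfrac\pi4\big).\tag{3.12}$$
Let $M_0=\sup_{\beta>0}\|w(\beta)\|$. We claim that
$$M_0\le12.2\,M\exp\Big(-\frac{\pi^2(1-20\nu)}{8\delta}\Big).\tag{3.13}$$

If $M_0\le4^{-1/\delta}M$, the claim holds because $\ln4>\pi^2/8$. Otherwise (3.12) shows that there are points $\beta_j\in(0,3\nu\eta_1)$ with $0<\|w(\beta_j)\|\to M_0$.

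For $\beta>0$, Lemma 3.1 and (3.3) give
$$u(\beta)=\big[-\mathrm iK+(I+\mathrm iK)(I-P_\beta)\big]u(Q\beta).$$
The matrix $-\mathrm iK$ is skew-Hermitian, so
$$\operatorname{Re}u(Q\beta)^*u(\beta)\le\sqrt2\,\frac\beta{\eta_1}\|u(Q\beta)\|^2.$$
Also $0<\chi(\beta)/\chi(Q\beta)\le Q^{1+1/\delta}\le e^{3/2}$, and $3\sqrt2\,e^{3/2}<20$. Hence
$$\operatorname{Re}w(Q\beta)^*w(\beta)\le20\nu M_0^2\qquad(0<\beta\le3\nu\eta_1).\tag{3.14}$$

Apply Lemma 3.5 with
$$\varphi(t)=\frac{w(\beta_j)^*w(\beta_je^t)}{\|w(\beta_j)\|},\qquad\omega=\arccos(20\nu+\delta).$$
We have $\varphi(0)=\|w(\beta_j)\|$. Inequality (3.14) at $\beta_j$ and at $q\beta_j$ gives $\operatorname{Re}\varphi(\pm\delta)\le20\nu M_0^2/\|w(\beta_j)\|$. Put $\tau=\pi\omega/(4\delta)$ and let $j\to\infty$. Then
$$20\nu M_0\ge(20\nu+\delta)M_0-\frac{4\delta M}{\pi\sinh\tau},$$
that is, $M_0\sinh\tau\le4M/\pi$. Consequently
$$M_0e^\tau\le M_0(1+2\sinh\tau)\le(1+8/\pi)M.$$
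Since $\arccos s\ge\frac\pi2(1-s)$ on $[0,1]$, we have $\tau\ge\frac{\pi^2(1-20\nu)}{8\delta}-\frac{\pi^2}8$. As $(1+8/\pi)e^{\pi^2/8}<12.2$, the claim (3.13) follows.

Finally, $\|u(\alpha_0)\|\le M_0/\chi(\alpha_0)\le(1+\nu^2)e^{\nu/\delta}M_0$. Together with (3.13), this proves the lemma. ∎

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $A=W+\mathrm iT$ be non-singular, with $W,T$ real symmetric positive semi-definite. Let $\theta$ be admissible, $0<\delta\le\frac12$ and $0<\nu\le\frac1{50}$. Then the cycle matrix (2.2) satisfies*
$$\rho(\mathcal C)\le\|\mathcal C\|_H\le\gamma:=\frac{10^4}{\delta^2}\exp\Big(-\frac{\pi^2(1-25\nu)}{4\delta}\Big).\tag{3.15}$$
*The number $\gamma$ does not depend on $n$, $W$, $T$ or $\kappa$. If $\gamma<1$, Algorithm 2.1 converges for every initial vector.*

*Proof.* By (2.1), $\alpha_{m+j}\ge Q^j\eta_2/\nu$ for $j\ge0$. So (3.5) gives $\|\mathcal T_{\alpha_{m+j}}v\|_\star\ge(1-2\nu q^j)\|v\|_\star$ for all $v$. Since $2\nu\le0.04$, (3.1) yields
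$$\prod_{j\ge0}(1-2\nu q^j)\ge\exp\Big(-\frac{2.1\,\nu}{1-q}\Big)\ge e^{-3\nu/\delta}.$$
Lemma 3.6 therefore gives
$$\|G_mx\|_\star\le e^{3\nu/\delta}\|G(\alpha_0)x\|_\star\le\sqrt\gamma\,\|x\|_H.\tag{3.16}$$

Next, $B\mathcal T_\alpha=B-B(\alpha I+H)^{-1}B=\mathcal T_\alpha^\top B$. Because the cycle is symmetric, it follows that
$$B\mathcal C=G_m^\top BG_m.$$
Take $y=\overline{\mathcal Cx}$. Since $H$ is real, $\|y\|_H=\|\mathcal Cx\|_H$. By (3.5) and (3.16),
$$\|\mathcal Cx\|_H^2=\operatorname{Re}y^\top B\mathcal Cx\le\|G_my\|_\star\|G_mx\|_\star\le\gamma\,\|\mathcal Cx\|_H\|x\|_H.$$
This proves (3.15). ∎

For instance, $\delta=\frac18$ and $\nu=\frac1{250}$ give $\gamma<0.013$, with a cycle of length $O(1+\ln\kappa)$.

We turn to optimality. For $\kappa>1$, let $\mathcal P(\kappa)$ be the class of pairs $(W,T)$ of real symmetric positive semi-definite matrices, of any order, with
$$I\preceq W+T\preceq\kappa I.$$
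Let $N(\kappa,\varepsilon)$ be the least $N$ for which some parameters $\alpha_k>0$, $\theta_k\in[0,\frac\pi2]$ satisfy
$$\|\mathcal T_{\alpha_{N-1},\theta_{N-1}}\cdots\mathcal T_{\alpha_0,\theta_0}\|_{W+T}\le\varepsilon\qquad\text{for all }(W,T)\in\mathcal P(\kappa).$$

We shall use the function $g(y)=\sqrt{1+y^2}/(1+y)$. It decreases on $[0,1]$ and satisfies $g(1/y)=g(y)$. Moreover,
$$-\int_0^\infty\ln g(y)\,\frac{dy}y=2\int_0^1\Big(\ln(1+y)-\frac12\ln(1+y^2)\Big)\frac{dy}y=2\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac{\pi^2}8.\tag{3.17}$$
For the scalar systems $A=r$ and $A=\mathrm ir$ with $r>0$, the values of $|\mathcal T_{\alpha,\theta}|$ are, respectively,
$$\frac{\sqrt{\alpha^2+r^2\sin^2\theta}}{\alpha+r\cos\theta}\qquad\text{and}\qquad\frac{\sqrt{\alpha^2+r^2\cos^2\theta}}{\alpha+r\sin\theta}.\tag{3.18}$$

For comparison, we first record what fixed parameters can achieve.

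**Lemma 3.7.** *For $\kappa>1$,*
$$\sup_{\mathcal P(\kappa)}\ \inf_{\alpha,\theta}\rho(\mathcal T_{\alpha,\theta})=\inf_{\alpha,\theta}\ \sup_{\mathcal P(\kappa)}\rho(\mathcal T_{\alpha,\theta})=\frac{\sqrt{\kappa+1}}{\sqrt\kappa+1}\ge e^{-1/\sqrt\kappa}.$$

*Proof.* Take $\theta=\frac\pi4$ and $\alpha=\sqrt{\kappa/2}$. As in [13, Theorem 3.1], an eigenvalue with unit eigenvector $v$ equals $(\alpha-\mathrm i\tilde b)/(\alpha+\tilde a)$, where $\tilde a=v^*Hv$ and $\tilde b=v^*Sv$. Here $|\tilde b|\le\tilde a$ and $\kappa^{-1/2}\le\tilde a/\alpha\le\kappa^{1/2}$. So the eigenvalue has modulus at most $g(\tilde a/\alpha)\le g(\sqrt\kappa)$.

Conversely, let $A=\operatorname{diag}(1,\mathrm i,\kappa,\mathrm i\kappa)$, and let $\alpha,\theta$ be arbitrary. One of the two numbers (3.18) is at least $g(r/(\sqrt2\alpha))$. For $r=1$ or for $r=\kappa$, this is at least $g(\sqrt\kappa)$.

Finally, $g(\sqrt\kappa)\ge(1+\kappa^{-1/2})^{-1}\ge e^{-1/\sqrt\kappa}$. ∎

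**Remark 3.1.** The optimal value $|\tilde b|/(\tilde a^2+\tilde b^2)^{1/2}$ in [13, Theorem 3.2] comes from minimizing with one eigenvector held fixed. For an admissible angle it is at most $1/\sqrt2$. Lemma 3.7 shows that, in general, no fixed parameters bring the spectral radius down to this value.

**Theorem 3.2.** *Let $\kappa\ge3$ and $0<\varepsilon<1$. Put $\ell=\ln(1/\varepsilon)$ and $\ell'=\ell+2\ln(1+\ell)+15$. Then*
$$\frac8{\pi^2}\,\ell\,\ln\kappa\ \le\ N(\kappa,\varepsilon)\ \le\ 2+\frac8{\pi^2}\,\ell'\,\big(\ln\kappa+3\ln\ln\kappa+26\big).\tag{3.19}$$
*In particular, (1.3) holds. More precisely:*

1. *The upper bound is achieved by one cycle of Algorithm 2.1 with*
$$\theta=\frac\pi4,\qquad\eta_1=\frac1{\sqrt2},\qquad\eta_2=\frac\kappa{\sqrt2},\qquad\nu=\frac1{50\ln\kappa},\qquad\delta=\frac{\pi^2(1-25\nu)}{4\ell'}.$$
2. *There are a diagonal pair in $\mathcal P(\kappa)$ and a vector $e\neq0$, depending only on $\kappa$, such that every product $\Pi$ of $N$ EP-SHSS iteration matrices satisfies*
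$$\min\Big\{\rho(\Pi),\ \frac{\|\Pi e\|_{W+T}}{\|e\|_{W+T}}\Big\}\ge\exp\Big(-\frac{\pi^2N}{8\ln\kappa}\Big).$$
*So the lower bound also applies to parameters chosen adaptively, with full knowledge of the system.*

*Proof.* (1) Put $L=\ln\kappa>1$ and $c=\pi^2(1-25\nu)/4$. Then $\nu<\frac1{50}$, $1<c<2.5$ and $\delta=c/\ell'<\frac12$. Since $\ell'\le15(1+\ell)$, the bound of Theorem 3.1 is
$$\gamma=\Big(\frac{100\,\ell'}c\Big)^2e^{-\ell'}\le1500^2e^{-15}\varepsilon<\varepsilon.$$
The matrix $H$ is a multiple of $W+T$, so $\|\mathcal C\|_{W+T}<\varepsilon$.

Using $(1-25\nu)^{-1}\le1+1/L$, the length of the cycle satisfies
$$2m\le2+\frac{8\ell'}{\pi^2}\Big(1+\frac1L\Big)(L+3\ln L+3\ln50)\le2+\frac{8\ell'}{\pi^2}(L+3\ln L+26).$$

(2) The function $\psi(t)=-\ln g(e^t)$ is positive, even, decreasing in $|t|$ and Lipschitz continuous. By (3.17), its integral over any interval of length $L$ is at most $\int_{-L/2}^{L/2}\psi<\pi^2/8$. The corresponding Riemann sums converge uniformly in the position of the interval. Hence there is a $J$ with
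$$\frac1J\sum_{j=1}^J\psi\Big(t+\frac{jL}J\Big)\le\frac{\pi^2}{8L}\qquad\text{for all }t\in\mathbb R.$$

Let $r_j=\kappa^{j/J}$, $n=2J$ and $A=\operatorname{diag}(r_1,\dots,r_J,\mathrm ir_1,\dots,\mathrm ir_J)$. By (3.18) and $g(0)=1$, for all $\alpha$ and $\theta$,
$$|\det\mathcal T_{\alpha,\theta}|=\prod_{j=1}^Jg\Big(\frac{r_j\cos\theta}\alpha\Big)\,g\Big(\frac{r_j\sin\theta}\alpha\Big)\ge\exp\Big(-\frac{n\pi^2}{8L}\Big).$$
Thus $\rho(\Pi)\ge|\det\Pi|^{1/n}\ge\exp(-\pi^2N/(8L))$.

For $e=(W+T)^{-1/2}(1,\dots,1)^\top$, the ratio $\|\Pi e\|_{W+T}/\|e\|_{W+T}$ is the quadratic mean of the numbers $|\Pi_{jj}|$. It is therefore at least their geometric mean, which is $|\det\Pi|^{1/n}$. This proves (2) and the lower bound in (3.19). ∎

The angle $\theta^*$ of [13] uses bounds on the generalized eigenvalues of $(W,T)$, so it is natural to ask how much such bounds can help. For $\mu>1$, define $N(\kappa,\mu,\varepsilon)$ in the same way as $N(\kappa,\varepsilon)$, but only for the pairs in $\mathcal P(\kappa)$ with $\mu^{-1}W\preceq T\preceq\mu W$.

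**Theorem 3.3.** *For $\kappa\ge3$, $\mu>1$ and $0<\varepsilon<1$,*
$$\Big(\frac{\pi^2}{8\ln\kappa}+\frac{\pi^2}{4\ln\mu}\Big)^{-1}\ln\frac1\varepsilon\ \le\ N(\kappa,\mu,\varepsilon)\ \le\ \min\Big\{N(\kappa,\varepsilon),\ 1+\frac4{\pi^2}\ln(2\mu)\ln\frac2\varepsilon\Big\}.$$
*As $\kappa,\mu\to\infty$ and $\varepsilon\to0$, the two sides differ by a factor of at most $2+o(1)$.*

*Proof.* For the lower bound, consider the scalar systems $w+\mathrm it$ and $t+\mathrm iw$, where $w+t=r\in[1,\kappa]$ and $t/w=\lambda\in[\mu^{-1},\mu]$. The product of their values $|\mathcal T_{\alpha,\theta}|$ is $F(w\cos\theta,t\sin\theta)\,F(t\cos\theta,w\sin\theta)$, where
$$F(y_1,y_2)=\frac{\sqrt{\alpha^2+(y_1-y_2)^2}}{\alpha+y_1+y_2}\ge g\Big(\frac{y_1+y_2}\alpha\Big)\frac{|y_1-y_2|}{y_1+y_2}.$$
Average over the two systems, and uniformly over $\ln r$ and $\ln\lambda$. By (3.17) and
$$\int_0^\infty\ln\Big|\frac{1-y}{1+y}\Big|\,\frac{dy}y=-\frac{\pi^2}2,$$
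the mean of $\ln|\mathcal T_{\alpha,\theta}|$ is at least $-\frac{\pi^2}{8\ln\kappa}-\frac{\pi^2}{4\ln\mu}$. Summing over the steps gives the lower bound.

For the upper bound we use the classical Zolotarev parameters; see [19], and [5, Section 3] for the estimate. For each $N$ there are $\sigma_1,\dots,\sigma_N\in[\mu^{-1},\mu]$ with $\sigma_j\sigma_{N+1-j}=1$ and
$$\max_{\mu^{-1}\le\lambda\le\mu}\ \prod_{j=1}^N\Big|\frac{\lambda-\sigma_j}{\lambda+\sigma_j}\Big|\le2\exp\Big(-\frac{\pi^2N}{4\ln(2\mu)}\Big).\tag{3.20}$$
Take the angles $\theta_j=\arctan\sigma_j$ and, for the moment, zero shifts. Reciprocal parameters are then paired as in the two-step method of [18].

In a $(W+T)$-orthonormal basis of generalized eigenvectors, $Tv=\lambda Wv$, the matrix $\mathcal T_{0,\theta_j}$ is diagonal with entries $-\mathrm i(\lambda-\sigma_j)/(1+\lambda\sigma_j)$. By reciprocity, $\prod_j(1+\lambda\sigma_j)=\prod_j(\lambda+\sigma_j)$. So the norm of the product is bounded by (3.20), which is strictly less than $\varepsilon$ for $N=1+\lfloor\frac4{\pi^2}\ln(2\mu)\ln\frac2\varepsilon\rfloor$.

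To return to positive shifts, note that
$$\|\mathcal T_{\alpha,\theta_j}-\mathcal T_{0,\theta_j}\|\le\alpha\|H_{\theta_j}^{-1}\|^2\|A\|,\qquad H_{\theta_j}\succeq\min\{\cos\theta_j,\sin\theta_j\}I.$$
Hence one sufficiently small $\alpha>0$ works for the whole class. The bound by $N(\kappa,\varepsilon)$ is immediate, and the last assertion follows from (1.3). ∎

One cycle started from zero maps $b$ to $\mathcal M^{-1}b$, where $\mathcal M^{-1}=(I-\mathcal C)A^{-1}$. This defines a preconditioner.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $\gamma<1$. Then the eigenvalues of $\mathcal M^{-1}A$ lie in the disk $|\xi-1|\le\gamma$. In the $H$-inner product, $j$ steps of GMRES reduce the preconditioned residual norm to at most $\gamma^j$ times its initial value.*

*Proof.* We have $\mathcal M^{-1}A=I-\mathcal C$. Apply (3.15), and for GMRES use the residual polynomial $(1-\xi)^j$. ∎

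## 4. Semi-convergence and preconditioning properties for the singular case

Let $A\ne0$ be singular. Recall that $\eta_1,\eta_2$ enclose the non-zero eigenvalues of $H$. We use the reduction to a non-singular block employed in [8, 13], in a real form.

**Lemma 4.1.** *Let $\theta$ be admissible and $r=\operatorname{rank}A$. There is a real orthogonal matrix $O$ such that*
$$O^\top WO=\operatorname{diag}(\hat W,0),\qquad O^\top TO=\operatorname{diag}(\hat T,0),$$
*where $\hat A=\hat W+\mathrm i\hat T$ is non-singular of order $r$ and $\theta$ is admissible for $(\hat W,\hat T)$.*

*Proof.* Since $H\pm S\succeq0$, the matrix $S$ vanishes on $\operatorname{null}(H)$. So do $W$ and $T$, which are real linear combinations of $H$ and $S$. Conversely, $Av=0$ gives $v^*Hv=\operatorname{Re}v^*Bv=0$. Thus $\operatorname{null}(A)=\operatorname{null}(H)$. Take the columns of $O$ to be real orthonormal bases of the range and the null space of $H$. ∎

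**Theorem 4.1.** *Let $A=W+\mathrm iT\neq0$ be singular, with $W,T$ real symmetric positive semi-definite, and let $b\in\operatorname{range}(A)$. Choose $\theta,\delta,\nu$ as in Algorithm 2.1, with $\gamma<1$ in (3.15). Then $\operatorname{index}(I-\mathcal C)=1$, and the iterates converge to*
$$x_\infty=A^\dagger b+(I-A^\dagger A)x^{(0)},$$
*where $A^\dagger$ is the Moore–Penrose inverse. After $j$ cycles,*
$$\|x^{(2mj)}-x_\infty\|_H\le\gamma^j\|x^{(0)}-x_\infty\|_H,\qquad\|x^{(2mj)}-x_\infty\|\le\sqrt\kappa\,\gamma^j\|x^{(0)}-x_\infty\|.$$
*The preconditioned matrix $I-\mathcal C$ has the eigenvalue $0$ with multiplicity $n-r$. Its other eigenvalues satisfy $|\xi-1|\le\gamma$.*

*Proof.* By Lemma 4.1, $O^\top\mathcal T_\alpha O=\operatorname{diag}(\hat{\mathcal T}_\alpha,I)$ for every $\alpha>0$. Hence $O^\top\mathcal CO=\operatorname{diag}(\hat{\mathcal C},I)$, and Theorem 3.1 applies to $\hat{\mathcal C}$. This gives the statements on the index and the eigenvalues.

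The vector $x_\infty$ solves (1.1), and $x^{(0)}-x_\infty$ lies in $\operatorname{range}(H)$. The errors therefore stay in this subspace and obey (3.15). On this subspace $\eta_1\|v\|^2\le\|v\|_H^2\le\eta_2\|v\|^2$, which gives the Euclidean bound. ∎

**Remark 4.1.** Adding zero rows and columns to the examples of Section 3 preserves the lower bounds. Hence (3.19) also holds for consistent singular systems in which the non-zero eigenvalues of $W+T$ lie in $[1,\kappa]$, with the error measured in the $(W+T)$-seminorm.

## 5. Examples

The following examples are analytic. We report no timings.

**Example 5.1** (An arbitrary cycle can diverge). Let
$$H=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},\qquad K=-\frac15\begin{bmatrix}3&4\\4&-3\end{bmatrix},\qquad S=H^{1/2}KH^{1/2}.$$
The matrices $W=(H-S)/\sqrt2$ and $T=(H+S)/\sqrt2$ are positive semi-definite, and $H_{\pi/4}=H$, $S_{\pi/4}=S$. With $\theta=\frac\pi4$, every fixed shift gives convergence, by the eigenvalue formula in the proof of Lemma 3.7.

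Now repeat the shifts $1/\kappa,\sqrt\kappa,\sqrt\kappa$. By (3.3), as $\kappa\to\infty$,
$$H^{1/2}\,\mathcal T_{\sqrt\kappa}^2\,\mathcal T_{1/\kappa}\,H^{-1/2}\longrightarrow\begin{bmatrix}0.6\,\mathrm i&0.8\,\mathrm i\\0&1\end{bmatrix}^2(-\mathrm iK).$$
The limit has characteristic polynomial $\lambda^2+(0.64+1.2\,\mathrm i)\lambda-0.36$, with a root of modulus about $1.28$. So this cycle diverges for all large $\kappa$. In particular, scalar estimates do not control cycles for non-commuting $W$ and $T$.

**Example 5.2** (The Euler rotation is needed). Suppose that every $\theta_k$ lies in $\{0,\frac\pi2\}$. This covers SHSS and MHSS with arbitrary shift sequences. We use the standard chain construction from lower bounds in optimization; see [2].

Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n=2N+1$. With the coordinate vectors $\mathbf e_j$, put $v_j=\varrho\,\mathbf e_j-\mathbf e_{j+1}$ for $1\le j<n$, and
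$$W=\sum_{j\text{ odd}}v_jv_j^\top,\qquad T=(1-\varrho^2)\mathbf e_1\mathbf e_1^\top+\sum_{j\text{ even}}v_jv_j^\top.$$
By Gershgorin's theorem, the spectrum of $W+T$ lies in $[(1-\varrho)^2,(1+\varrho)^2]$. So a multiple of the pair belongs to $\mathcal P(\kappa)$.

For $x_*=(1,\varrho,\dots,\varrho^{n-1})^\top$ we have $b=Ax_*=\mathrm i(1-\varrho^2)\mathbf e_1$. Start from $x^{(0)}=0$. Both $W$ and $T$ are block diagonal with blocks of order at most two, so $x^{(k)}$ is supported on the first $2k$ coordinates. The last component of $x_*-x^{(N)}$ is therefore $\varrho^{2N}$.

Moreover, $(W+T)x_*=(1-\varrho^2)\mathbf e_1$, and $W+T$ is invariant under reversal of the coordinates. Hence $\|x_*\|_{W+T}^2=1-\varrho^2=1/[(W+T)^{-1}]_{nn}$. The Cauchy–Schwarz inequality gives
$$\|x^{(N)}-x_*\|_{W+T}\ge\varrho^{2N}\|x_*\|_{W+T}.$$
With these two angles, at least $\frac14(\sqrt\kappa-1)\ln(1/\varepsilon)$ steps are therefore needed in the worst case, whatever the shifts.

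**Example 5.3** (Size of the bounds). As $\delta\to0$, the factor per step $\gamma^{1/(2m)}$ guaranteed by Theorem 3.1 tends to
$$\exp\Big(-\frac{\pi^2(1-25\nu)}{8\ln(\kappa/\nu^3)}\Big).$$
Table 1 compares this limit, for $\nu=\frac1{250}$, with the values from Lemma 3.7 and Theorem 3.2(2). Our constants are not optimized, and the guarantee for the cycle is better than that for fixed parameters only when $\kappa$ is large.

**Table 1.** Worst-case factors per step on $\mathcal P(\kappa)$.

| $\kappa$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Best fixed parameters (exact) | 0.9136 | 0.9901 | 0.9990 | 0.9999 |
| Cycle (upper bound, $\delta\to0$) | 0.949 | 0.958 | 0.965 | 0.969 |
| Any sequence (lower bound) | 0.764 | 0.874 | 0.914 | 0.935 |

## 6. Conclusions

For positive semi-definite $W$ and $T$, a symmetric geometric cycle of shifts lowers the worst-case dependence of the EP-SHSS step count on the condition number from $\sqrt\kappa$ to $\ln\kappa$. This holds without commutativity, for non-singular systems and for consistent singular ones. As $\kappa\to\infty$ and $\varepsilon\to0$, the leading constant $8/\pi^2$ is the best possible among all sequences of shifts and angles. The sharp lower-order terms in Theorem 3.2 and the sharp constant in Theorem 3.3 remain open.
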